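\documentclass[aps,prx,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Local identifiability and high-resolution model selection\\
in sparse block models with arbitrary mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nested stochastic block model was designed to resolve very small
modules in very large networks, whatever their mixing pattern. Here we
prove a general recovery theorem for it, under a condition that concerns a
single node. We call a model locally identifiable from a fraction $t$ of
the edges if the block of a node has vanishing entropy, given the
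parameters and the blocks of a random fraction $t$ of its neighbors. We
consider Poisson block models without degree correction, with $N$ nodes
and largest expected degree $d$, whose edge rates are at most $d^{-4}$ and
$o(1/\ln^4N)$, and whose parameters cost $o(N)$ nats to describe. If such
a model is locally identifiable for some $t<1/2$, the global minimizer of
the description length merges planted blocks only on a vanishing fraction
of the nodes. If the partition is given a slightly larger weight in the
description length, the minimizer classifies all but a vanishing fraction
of the nodes correctly, without knowing the parameters or the number of
blocks. The nested code meets the cost condition whenever the numbers of
blocks and of connected pairs of blocks are $o(N/\ln^2N)$. This includes
networks with $N/\ln^5N$ blocks and degrees of order $\ln\ln N$. The
constant $1/2$ cannot be increased for any method. The proof rests on an
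inequality that bounds the entropy of the whole partition by that of one
node, with a constant independent of the number of blocks.
\end{abstract}

\maketitle

\section{Introduction}

A basic question about any method of community detection is how small a
module it can see in a large network. Modularity maximization merges
well-defined modules once the network is large enough~\cite{fb}. Inference
of the stochastic block model~\cite{hll} by minimum description length
(MDL) has a similar limit, at about $\sqrt N$ blocks for $N$
nodes~\cite{p13}. Peixoto~\cite{p14} traced this limit to the cost of the
block matrix, and proposed to describe that matrix by further block
models. He calculated that this nested model resolves of the order of
$N/\ln N$ blocks. The calculation treats isolated assortative blocks, and
compares the planted partition only with its regular mergers and
subdivisions. It leaves open what the true minimizer does, and what
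happens for the general mixing patterns that the model is meant to
capture.

Rigorous results on recovery are mostly of three kinds. When the number
$B$ of blocks is fixed and the degrees grow, the mixing pattern can be
arbitrary. Exact recovery is then governed by a local problem, in which
one node is classified with the labels of all others revealed~\cite{as}.
Likelihood methods reach this threshold~\cite{cl}, and $B$ can be
estimated consistently~\cite{clm}. When $B$ grows and the mixing is
general, likelihood methods are controlled for $B=O(\sqrt N)$ and
polylogarithmic degrees~\cite{cwa}, and the minimax rates for estimating
the model vanish only at degrees much larger than
$\ln B+B^2/N$~\cite{ktv}. Sharper results for many blocks concern
assortative or planted partition
models~\cite{rqf,zz,bmnn,cmsw,cgv}. With many blocks, solving the local
problem no longer suffices. In planted coloring, the neighbors of a node
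determine its color at half the degree needed to find the coloring from
the network~\cite{zk,bmnn}.

Here we show that, for sparse networks and with uncertainty measured by
entropy, this factor of two is the worst that can happen. If slightly
fewer than half of the neighbors of a node identify its block, then the
unlabeled network identifies the partition. This holds for every mixing
pattern and every number of blocks, provided that the edge rates are
polynomially small in the degree and in $\ln N$. We show also that MDL
needs no knowledge of the parameters to exploit this, as long as its code
describes them in $o(N)$ nats. The unmodified criterion then has no
resolution limit, in the sense that it merges a vanishing fraction of the
nodes. A small additional weight on the partition rules out spurious
subdivisions as well. The results concern the global minimizer in the
model without degree correction, and we do not give an efficient
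algorithm.

Several ingredients are borrowed. Extra weight on the model cost, and the
information-theoretic analysis of penalized estimators, go back to
Refs.~\cite{bc,zhang}; a related weight appears in Ref.~\cite{hu}. Our
main tool is Shearer's inequality~\cite{cgfs,mt}, and the count behind the
factor of two resembles the star--edge entropy inequality for random
regular graphs~\cite{bs}. To treat small blocks we use a sequential
coupling in the manner of Marton~\cite{marton}, the idea of transmitting a
sample at the price of a relative entropy~\cite{hjmr}, and the idea of
finding a well-spread structure inside a small random set~\cite{fknp}.

Sec.~\ref{sec:model} defines the model and the description length.
Sec.~\ref{sec:main} states the recovery theorem and derives it from two
inequalities. Sec.~\ref{sec:bench} applies it to concrete networks and
shows that the factor of two is needed. Two proofs are given in the
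appendices.

\section{Hierarchical Model}\label{sec:model}

\subsection{Planted networks}

The planted partition $b=\{b_v\}$ is uniform among the labelings of
$N\ge3$ nodes with block sizes $n_1,\dots,n_B\ge1$. Given $b$, the numbers
of edges $A_{uv}=A_{vu}$, $u\le v$, of the network $G$ are independent
Poisson variables with means $\omega_{b_ub_v}$. The symmetric matrix
$\omega$ is arbitrary. We write
\begin{equation}
 w=\max_{r,s}\omega_{rs},\qquad d=\max_r\sum_sn_s\omega_{rs},
\end{equation}
and assume throughout that $1\le d\le N$, so that $w\ge1/N$.

The thinned network $G_t$ is obtained by keeping each $A_{uv}$
independently with probability $t$, and setting it to zero otherwise. Let
$Y_v$ be the unordered list of the blocks of the neighbors of $v$ in
$G_t$, each with its edge multiplicity. We define
\begin{equation}
 \eta(t)=H(b_v|Y_v),\qquad \cH(t)=H(b|G_t),
\end{equation}
where $H$ is the Shannon entropy in nats. Both quantities presume known
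parameters. The local entropy $\eta(t)$ belongs to a classification
problem for one node and is usually easy to estimate. The equivocation
$\cH(t)$ is the uncertainty about the whole partition when no label is
revealed.

To compare $b$ with another partition $c$, let $n_{rs}$ be the number of
nodes with $b_v=r$ and $c_v=s$, let $m_s=\sum_rn_{rs}$, and put
\begin{equation}
 \hat H(b|c)=-\frac1N\sum_{rs}n_{rs}\ln\frac{n_{rs}}{m_s},\qquad
 \mathrm{VI}(b,c)=\hat H(b|c)+\hat H(c|b).
\end{equation}
The first term of the variation of information $\mathrm{VI}$ measures how
much $c$ merges planted blocks, and the second how much it splits them.
The entries $n_{rs}$ that hold a strict majority of both their row and
their column match blocks of $b$ to blocks of $c$. Every other node
contributes at least $\ln2$ to $N\,\mathrm{VI}$. Hence the fraction of
misclassified nodes, under the best matching of blocks, is at most
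$\mathrm{VI}/\ln2$.

We also need the counting versions
\begin{equation}
 \cL(c)=\ln\frac{N!}{\prod_sm_s!},\qquad
 \cL(b|c)=\sum_s\ln\frac{m_s!}{\prod_rn_{rs}!},
\end{equation}
which satisfy
\begin{equation}\label{eq:count}
 \cL(b)-\cL(c)=\cL(b|c)-\cL(c|b),\qquad N\hat H(b|c)\le2\cL(b|c).
\end{equation}
The inequality holds because $2\ln n!-n\ln n$ vanishes at $n=0$ and has
nondecreasing increments, and is therefore superadditive.

\subsection{Model selection}

A nested description $h$ consists of a partition $c=c^0$ of the
$B_{-1}=N$ nodes into $B_0$ nonempty blocks, a partition $c^1$ of these
into $B_1<B_0$ groups, and so on up to $B_L=1$. Its weight $W(h)$ is given
by
\begin{equation}\label{eq:W}
 -\ln W(h)=\sum_{l=0}^L\left[\ln B_{l-1}
 +\ln\binom{B_l+B_{l-1}-1}{B_{l-1}}+\cL(c^l)\right],
\end{equation}
where $\cL(c^l)$ refers to the $B_{l-1}$ items being partitioned. These
weights sum to at most one.

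A \emph{cell} is an unordered pair of groups of the same level, possibly
equal. The network is generated from the top down. The total number $E$ of
edges has probability $1/[(E+1)(E+2)]$. A cell with $e$ edges and $m$
subcells chooses uniformly among the $\binom{m+e-1}{e}$ ways of dividing
its count. At the lowest level, the edges of each cell fall independently
and uniformly on its node pairs. With $P(G|h)$ the resulting law, the
description length and its weighted version are
\begin{equation}\label{eq:dl}
 \Sigma(G,h)=-\ln W(h)-\ln P(G|h),\qquad
 \Sigma_\gamma(G,h)=\Sigma(G,h)+\gamma\cL(c).
\end{equation}
The length $\Sigma$ is that of Ref.~\cite{p14} with two adjustments, both
in the spirit of Ref.~\cite{p17}: the lowest level is a multigraph, and
the numbers $B_l$ are paid for.

A uniform division of a count is a Dirichlet mixture of multinomial
divisions, and the law of $E$ is a mixture of Poisson laws. Hence
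\begin{equation}\label{eq:mix}
 P(G|h)=\int P(G|c,\omega')\,W_h(d\omega')
\end{equation}
for some prior $W_h$ on rate matrices. More generally, a \emph{block code}
is any rule of the form of Eqs.~\ref{eq:dl} and~\ref{eq:mix} such that $h$
consists of a partition $c$ and data that refer only to block labels,
$\sum_hW(h)\le1$, and $W(h)$ and $W_h$ do not change when the nodes are
permuted. The price that the code pays for not knowing the planted
parameters is its redundancy
\begin{equation}
 \cR=\E\min_{h:\,c=b}\Sigma(G,h)-H(G,b)\ge0 .
\end{equation}

\section{Module Detectability and the Resolution Limit}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $0<t<1/2$ and $0\le\gamma<1/(2t)-1$. There is a constant
$C=C(t,\gamma)$ such that, for every planted model and every block code,
the partition $\hat c$ of a minimizer of $\Sigma_\gamma$ satisfies
\begin{equation}\label{eq:main}
 \E\hat H(b|\hat c)+\gamma\,\E\hat H(\hat c|b)
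 \le C\left[\eta(t)+\frac{\cR}{N}+\varepsilon\right].
\end{equation}
One may always take $\varepsilon=B^2\ln(N+1)/N$. If $w\le d^{-4}$, one may
take $\varepsilon=\sqrt w\ln^2N$, whatever the value of $B$.
\end{theorem}

The minimization runs over all descriptions, with any number of blocks of
any sizes. Together with the bound on $\cR$ in
Proposition~\ref{prop:red}(a) below, the theorem gives the following.

\begin{corollary}\label{cor:main}
Consider planted models with $w\le d^{-4}$ and $w\ln^4N\to0$, in which $B$
and the number of pairs with $\omega_{rs}>0$ are $o(N/\ln^2N)$. Suppose
that $\eta(t)\to0$ for a fixed $t<1/2$. Then the minimizer of the nested
description length has $\E\hat H(b|\hat c)\to0$. For any fixed
$0<\gamma<1/(2t)-1$, the minimizer of $\Sigma_\gamma$ has
$\E\,\mathrm{VI}(b,\hat c)\to0$, and so misclassifies a vanishing fraction
of the nodes.
\end{corollary}

We use two standard facts about the relative entropy $\KL$. First, for any
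measure $R$ of mass at most one,
\begin{equation}\label{eq:ref}
 I(X;Y)\le\E\,\KL(P_{Y|X}\|R).
\end{equation}
Second, let $Q$ be a product law, and let $S$ be a random set of
coordinates that contains each one with probability at most $a$. Then the
marginals on $S$ of any law $P$ obey Shearer's inequality~\cite{cgfs,mt},
\begin{equation}\label{eq:shearer}
 \E_S\KL(P_S\|Q_S)\le a\,\KL(P\|Q).
\end{equation}
Indeed, when both sides are expanded by the chain rule, convexity bounds
the term of each coordinate in $\KL(P_S\|Q_S)$ by its term in $\KL(P\|Q)$.

\subsection{From compression to recovery}

Suppose that part of the network already determines $b$. A description
that ignores some of $b$ then wastes information on the remaining edges.

\begin{proposition}\label{prop:comp}
Let $h$, with partition $c$, be chosen from $G$ by any procedure. For
every block code and every $0<\tau<1$,
\begin{equation}\label{eq:comp}
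 \left(\frac1\tau-1\right)\E\cL(b|c)\le
 \E\Sigma(G,h)-H(G,b)+\frac{\cH(\tau)}\tau .
\end{equation}
\end{proposition}

\begin{proof}
Relabel the nodes at random before running the procedure, and undo the
relabeling afterwards. This changes neither side, and makes the law of
$(b,G,h)$ invariant under permutations of the nodes. Draw $\omega'$ from
the posterior $W_h(\cdot|G)$ of the mixture in Eq.~\ref{eq:mix}, and let
$z=(h,\omega')$. By Bayes' rule,
\[
 \Sigma(G,h)=-\ln P(G|c,\omega')
 +\ln\frac{dW_h(\cdot|G)}{dW_h}(\omega')-\ln W(h).
\]
By Eq.~\ref{eq:ref}, the last two terms have total mean at least $I(z;G)$.
Since $z$ depends on $b$ only through $G$, this equals $I(z;b)+I(z;G|b)$.
The first term has mean $H(G|b,z)+J$, where
\[
 J=\E\,\KL\big(P_{G|b,z}\,\|\,P(\cdot|c,\omega')\big).
\]
Adding these gives $\E\Sigma\ge H(G,b)-H(b|z)+J$.

The law $P(\cdot|c,\omega')$ is a product over node pairs and depends only
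on $z$. Let $S$ be the set of pairs kept in $G_\tau$.
Eqs.~\ref{eq:shearer} and~\ref{eq:ref} give
\[
 \tau J\ge I(b;G_\tau|z,S)\ge H(b|z)-\cH(\tau).
\]
This proves Eq.~\ref{eq:comp} with $H(b|z)$ in place of $\E\cL(b|c)$.
Finally, given $z$, the law of $b$ is invariant under the permutations
that preserve each block of $c$. The orbit of $b$ has $e^{\cL(b|c)}$
elements, so $H(b|z)\ge\E\cL(b|c)$.
\end{proof}

\subsection{From one node to the whole network}\label{sec:local}

The second inequality does not involve any inference method.

\begin{theorem}\label{thm:local}
If $0<2t\le\tau\le1$, every planted model satisfies
\begin{equation}\label{eq:few}
 \cH(\tau)\le N\eta(t)+B^2\ln(N+1).
\end{equation}
If moreover $2t<\tau$ and $w\le d^{-4}$, then for every $B\le N$,
\begin{equation}\label{eq:many}
 \cH(\tau)\le CN\left[\eta(t)+\sqrt w\ln^2N\right],
\end{equation}
where $C$ depends only on $t/\tau$. Conversely, if $w\le1$, then with an
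absolute constant $C'$,
\begin{equation}\label{eq:lower}
 \cH(1)\ge N\eta(1)-C'\big(\sqrt{NBd}+Nw\big)\ln N .
\end{equation}
\end{theorem}

Up to the error terms in Eqs.~\ref{eq:few} and~\ref{eq:lower}, the
equivocation per node thus lies between $\eta(1)$ and $\eta(1/2)$. We
prove Eq.~\ref{eq:few} here, since it shows where the factor of two comes
from. Eqs.~\ref{eq:many} and~\ref{eq:lower} are proved in
Appendices~\ref{app:many} and~\ref{app:lower}.

\begin{proof}[Proof of Eq.~\ref{eq:few}]
Write $G$ for $G_\tau$, whose entries are still independent given $b$, and
put $a=t/\tau$. Draw a replica $b'$ from the posterior law of $b$ given
$G$. The law of $(b,b',G)$ is symmetric in $b$ and $b'$, and
\begin{equation}\label{eq:Delta}
 \Delta\equiv I(b';G|b)=H(b'|b)-\cH(\tau).
\end{equation}
Call $(A_{uv})_{u=1}^N$ the \emph{star} of $v$. Let $P_v$, $Q_v$ and
$Q_v'$ be its laws given $(b,b')$, given $b$, and given $b'$. The last two
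are product laws. Put $D_v=\KL(P_v\|Q_v)$ and $D'_v=\KL(P_v\|Q'_v)$. Each
node pair lies in at most two stars, so Eq.~\ref{eq:shearer} and symmetry
give
\begin{equation}\label{eq:two}
 \sum_v\E D_v=\sum_v\E D'_v\le2\Delta .
\end{equation}

Keep each entry of the star of $v$ with probability $a$, and let $Y'_v$
list the remaining neighbors by their $b'$ labels. Then $(b'_v,Y'_v)$ has
the law that defines $\eta(t)$. Now fix $(b,b')$. By
Eq.~\ref{eq:shearer} and data processing, the laws of $Y'_v$ under $P_v$
and $Q_v$ have relative entropy at most $aD_v$. The law under $Q_v$
depends on $v$ only through $b_v$. For a uniformly random node $V$,
Eq.~\ref{eq:ref} therefore gives
\[
 \frac aN\sum_vD_v\ge I(V;Y'_V|b_V)\ge I(b'_V;Y'_V|b_V)
 =\hat H(b'|b)-H(b'_V|Y'_V,b_V).
\]
Averaged over $(b,b')$, the last entropy is at most $\eta(t)$, because
conditioning reduces entropy. Since $2a\le1$, Eq.~\ref{eq:two} yields
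$N\E\hat H(b'|b)\le\Delta+N\eta(t)$.

There are at most $(N+1)^{B^2}$ tables $\{n_{rs}\}$ for the pair $(b,b')$.
Given $b$, each table is realized by at most $e^{N\hat H(b'|b)}$
partitions $b'$. Hence $H(b'|b)\le\Delta+N\eta(t)+B^2\ln(N+1)$, and
Eq.~\ref{eq:Delta} completes the proof.
\end{proof}

The cost of the table makes this argument fail at $B\approx\sqrt N$, the
scale of the old resolution limit. Appendix~\ref{app:many} describes $b'$
without the table.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\tau$ with $2t<\tau<1/(1+\gamma)$. Compare the minimizer $\hat h$
with the best description whose partition is $b$. By Eq.~\ref{eq:count},
\[
 \E\Sigma(G,\hat h)-H(G,b)\le
 \cR+\gamma\,\E\left[\cL(b|\hat c)-\cL(\hat c|b)\right].
\]
Proposition~\ref{prop:comp} then gives
\begin{equation}\label{eq:oracle}
 \left(\frac1\tau-1-\gamma\right)\E\cL(b|\hat c)+\gamma\,\E\cL(\hat c|b)
 \le\cR+\frac{\cH(\tau)}\tau .
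\end{equation}
We conclude with Eq.~\ref{eq:count} on the left, and Eq.~\ref{eq:few}
or~\ref{eq:many} on the right.
\end{proof}

Only the comparison with the planted partition was used. The conclusion
therefore holds, up to $o(1)$, for any algorithm whose expected value of
$\Sigma_\gamma$ exceeds that of the best planted description by $o(N)$.

\subsection{The cost of the parameters}

The hierarchy enters only through $\cR$.

\begin{proposition}\label{prop:red}
The nested code satisfies the following, with an absolute constant $C$.
\begin{enumerate}
\item[(a)] If at most $M$ pairs of blocks have $\omega_{rs}>0$, then
$\cR\le C(B+M)\ln^2N$.
\item[(b)] Suppose that all blocks have size $n$, and that
$\omega_{rs}=\omega_0$ for all but $M$ pairs. If $g\ge2$ and
$n^2\omega_0\notin(1/g,g)$, then $\cR\le C[(B+M)g^2+Nd/g]\ln^2N$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Group consecutive blocks in runs of $1,2,4,\dots$, which gives
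$O(\ln N)$ levels. Eq.~\ref{eq:W} then exceeds $\cL(b)=H(b)$ by
$O(B\ln N)$. The planted law can also be generated from the top down, with
a multinomial division in each cell and the same rule at the lowest level.
In a cell with $e$ edges and $m$ subcells, the excess length of the code
is thus at most
\begin{equation}\label{eq:cell}
 \ln\binom{m+e-1}e\le(m-1)\ln(e+1).
\end{equation}
Here $m\le4$, at most $M$ cells per level can contain edges, and
$\E e\le Nd\le N^2$. Encoding $E$ costs $O(\ln N)$ on average.

(b) Use the same hierarchy, but omit the runs of length $2^i$ with
$4^in^2\omega_0\in(1/g,g)$, except at the top. Then $m\le16g^2$. Call a
cell plain if it joins two different complete runs and contains no
exceptional pair. At most $M+2B$ cells per level are not plain, and for
these we use Eq.~\ref{eq:cell}.

In a plain cell, all subcells have the same mean count
$\mu\notin(1/g,g)$. If $\mu\ge g$, Eq.~\ref{eq:cell} has mean
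$O(m\mu\ln N/g)$. If $\mu\le1/g$, we use that every division has planted
probability at most $e!/m^e$. The excess is then at most
$\sum_{i<e}\ln(1+i/m)\le e(e-1)/2m$, with mean $m\mu^2/2\le m\mu/2g$. The
means $m\mu$ of the cells of one level sum to at most $Nd$.
\end{proof}

Part (b), with $g=d\ln^3N$, extends Corollary~\ref{cor:main} to equal
blocks with uniform background noise, provided $B+M\le N/(d^2\ln^9N)$ and
$n^2\omega_0\notin(1/g,g)$. These restrictions come from the code. Suppose
that each cell may be declared uniform at the price of one bit, in which
case its edges fall directly on its node pairs. This is again a block
code. Declaring uniform all maximal cells without exceptional pairs gives
the bound of part (a), for arbitrary block sizes and any $\omega_0$.

\section{Synthetic Benchmarks}\label{sec:bench}

\subsection{General block graphs}

Take $B\to\infty$ blocks of size $n$, joined according to a
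$\kappa$-regular graph, with rate $w=d/(n\kappa)$ between adjacent blocks
and zero otherwise. Suppose that any two blocks share at most $\rho\kappa$
neighbors, for a fixed $0<\rho<1$. The block graph may be a lattice, a
bipartite graph or an expander, and need not be assortative.

A node is isolated in $G_t$ with probability $e^{-x}$, where
$x=td\,[1+O(w)]$. Consider a rival block that shares a fraction $\rho'$ of
the neighbors of the true one. The probability that the node is not
isolated, and that the rival is compatible with $Y_v$, is
$e^{-x(1-\rho')}-e^{-x}$. By convexity this is at most
$(\rho'/\rho)e^{-x(1-\rho)}$, and the fractions $\rho'$ sum to at most
$\kappa$. With $j$ compatible rivals the entropy is at most
$\ln(1+j)\le j$, so
\begin{equation}
 \eta(t)\le e^{-x}\ln B+\frac\kappa\rho\,e^{-x(1-\rho)} .
\end{equation}
Assume $w\le d^{-4}$, $w\ln^4N\to0$ and $n\gg\kappa\ln^2N$. Then
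Corollary~\ref{cor:main} applies as soon as, for a fixed $\epsilon>0$,
\begin{equation}
 d\ge(2+\epsilon)\max\left\{\ln\ln B,\ \frac{\ln\kappa}{1-\rho}\right\}.
\end{equation}
For bounded $\kappa$, one recovers $N/\ln^5N$ blocks at degree
$3\ln\ln N$, with $t=2/5$ and any $0<\gamma<1/4$. For large $\kappa$, the
required degree grows only logarithmically. By comparison, if the
nontrivial eigenvalues of the block graph are $O(\sqrt\kappa)$, the
Kesten--Stigum condition for belief propagation~\cite{dkmz} needs $d$ of
the order of $\kappa$.

\subsection{The factor of two is necessary}

The extremal example is planted coloring, for which the factor of two is
well known~\cite{zk,bmnn}. We include a short argument in our setting.

\begin{theorem}\label{thm:sharp}
For every $1/2<t\le1$ there are planted models with $\eta(t)\to0$ that
satisfy the other hypotheses of Corollary~\ref{cor:main}, and on which
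every estimator, even one that knows the parameters, misclassifies an
expected fraction of the nodes bounded away from zero.
\end{theorem}

\begin{proof}
Fix $1/t<\lambda<2$. Take $B\to\infty$ blocks of size
$n=\lceil e^B\rceil$, with $d=\lambda B\ln B$, $\omega_{rr}=0$ and
$\omega_{rs}=d/(N-n)$ for $r\ne s$. A rival block is compatible with $Y_v$
only if it does not occur in $Y_v$. Hence
$\eta(t)\le B^{1-t\lambda+o(1)}\to0$.

Apply Eq.~\ref{eq:ref} with the Poisson network of constant rate and the
same mean number of edges. This gives
\[
 I(b;G)\le\frac{Nd}2\ln\frac{N+1}{N-n}
 =\left[\frac\lambda2+o(1)\right]N\ln B,
\]
so $\cH(1)\ge[1-\lambda/2-o(1)]N\ln B$. Suppose that an estimator
misclassifies an expected fraction $\alpha$. Given its output, $b$ is
specified by the matching of the blocks, the set of misclassified nodes,
and their labels. Therefore
$\cH(1)\le B\ln(N+1)+N\ln2+\alpha N\ln B$, and
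$\alpha\ge1-\lambda/2-o(1)$.
\end{proof}

\section{Discussion}

We have shown that two separate quantities control the resolution of MDL
in sparse block models. One is the cost of the parameters, which the
hierarchy makes negligible far beyond $\sqrt N$ blocks when the block
graph is sparse. The other is the uncertainty about a single node, given
slightly fewer than half of its labeled neighbors. The mixing pattern and
the number of blocks matter only through these two quantities. The factor
of two arises because the local problem uses each edge at both of its
ends, whereas the network supplies it once. The same count underlies the
threshold $\langle k\rangle=2$ found in Ref.~\cite{p14} for isolated
blocks, where one neighbor identifies the block of a node.

The results have several limits. Our blocks can be as small as a power of
$\ln N$, but we do not reach the first power. For $\gamma=0$ we control
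merging and make no claim about splitting. The constant in
Eq.~\ref{eq:many} is large, and grows rapidly as $t/\tau\to1/2$. The proof
of Proposition~\ref{prop:comp} does not cover degree correction, where the
node parameters could themselves carry information about the blocks.
Finally, the range covered extends far below the Kesten--Stigum threshold,
so we do not expect an efficient algorithm throughout it.

\appendix

\section{Arbitrarily many blocks}\label{app:many}

We prove Eq.~\ref{eq:many}, keeping the notation of
Sec.~\ref{sec:local}, with $a=t/\tau<1/2$. Put $\delta=\sqrt w$ and
$\Lambda=\ln(1/w)$. We may assume that $w$ is smaller than any given
constant depending on $a$, since otherwise the claim follows from
$\cH(\tau)\le N\ln N$. By Eq.~\ref{eq:Delta}, it suffices to show that
\begin{equation}\label{eq:goal}
 H(b'|b)\le\Delta+CN\left[\eta(t)+\delta\ln^2N\right].
\end{equation}

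We reveal $b'$ on small random sets. The label of any other node is
conveyed by a fresh sample of its star, drawn so that it lies almost
entirely in such a set. If this cannot be done, $D_v+D_v'$ is large enough
to pay for pointing to another node instead.

\subsection{Sampling a star inside a small set}

\begin{lemma}\label{lem:couple}
Let $\Lambda\ge6$, let $P$ be a law on vectors $(A_u)_{u=1}^N$ of
nonnegative integers, and let $S$ contain each $u$ independently with
probability $\delta$. There is a coupling of $A\sim P$ and $S$ with the
following property. Put $U=\{u\notin S:A_u>0\}$. For every product law $Q$
with $q_u=Q(A_u>0)\le w$,
\begin{align}
 \E\sum_{u\in U}\ln(1/q_u)&\le3\,\KL(P\|Q),\label{eq:miss}\\
 \E_S\KL(P_{A_S|S}\|R_S)&\le(1+3/\Lambda)\,\KL(P\|Q),\label{eq:inside}
\end{align}
where $R$ is the product law with $R(A_u=k)=Q(A_u=k)/\delta$ for $k\ge1$.
\end{lemma}

\begin{proof}
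Generate the coordinates in order, using independent uniform variables
$\xi_u\in[0,1]$. Let $p_u=P(A_u>0|A_1,\dots,A_{u-1})$. Put $u\in S$
exactly when $\xi_u\le\delta$, and make $A_u$ positive exactly when
$\xi_u\le p_u$, drawing its value from its conditional law under $P$.

Let $\mathrm{kl}$ be the binary relative entropy. Let $\chi_u\ge0$ be the
relative entropy between the conditional laws of the positive value under
$P$ and $Q$. The chain rule gives
\[
 \KL(P\|Q)=\sum_u\E\left[\mathrm{kl}(p_u\|q_u)+p_u\chi_u\right].
\]
We may assume that this is finite, and ignore coordinates with $q_u=0$.
Dropping the index, we have
$\mathrm{kl}(p\|q)\ge\varphi(p)\equiv p\ln(p/q)-p+q$. For $p\ge\delta$,
since $\delta\ge\sqrt q$ and $\ln(1/q)\ge6$,
\begin{equation}\label{eq:phi}
 \varphi(p)\ge p\left[\tfrac12\ln(1/q)-1\right]\ge\tfrac p3\ln(1/q).
\end{equation}
Given the past, $u\in U$ with probability $(p-\delta)_+$. This proves
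Eq.~\ref{eq:miss}.

Put $\bar p=\min(p,\delta)$. Given $S\ni u$ and the past, $A_u>0$ with
probability $\bar p/\delta$. The event $u\in S$ is independent of the
past. By the chain rule and convexity, the left side of
Eq.~\ref{eq:inside} is at most
$\sum_u\E[\delta\,\mathrm{kl}(\bar p_u/\delta\|q_u/\delta)+\bar p_u\chi_u]$.
From $\ln y\le y-1$,
\[
 \delta\,\mathrm{kl}(\bar p/\delta\|q/\delta)\le
 \varphi(\bar p)+\frac{(\bar p-q)^2}{\delta-q}.
\]
The ratio $\varphi(p)/(p-q)^2=\int_0^1(1-y)\,dy/[q+y(p-q)]$ decreases in
$p$. The last term is therefore at most
$\varphi(\bar p)\,\delta/\varphi(\delta)\le3\varphi(\bar p)/\Lambda$, by
Eq.~\ref{eq:phi}. Since $\varphi(\bar p)\le\varphi(p)$,
Eq.~\ref{eq:inside} follows.
\end{proof}

\subsection{Roots and pointers}

Fix a small $\theta\in(0,1/e)$, and let $K=(7+3/\theta)/\theta$. For given
$(b,b')$, let $q_{uv}$ and $q'_{uv}$ be the probabilities that $A_{uv}>0$
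given $b$ and given $b'$. Define
\[
 \ell_{uv}=-\ln(q_{uv}q'_{uv})\ge2\Lambda,\qquad F_v=D_v+D'_v .
\]
Draw an arc $v\to u$ whenever $u\ne v$ and $\ell_{uv}\le\theta F_v$. A
\emph{sink} is a strongly connected component, possibly a single node,
with no outgoing arc.

Call a sink $T$ \emph{thin} if some $v\in T$ has at most six neighbors in
$T\setminus\{v\}$ on average under $P_v$, and take such a node as its
root. Call the other sinks \emph{thick}, and root them arbitrarily. Every
node has a directed path to a root. We can thus select one outgoing arc
for each non-root so that the selected arcs form a forest leading to the
roots. All these choices are functions of $(b,b')$.

\emph{Thick sinks are rare.} At most $\delta N$ sinks have more than
$1/\delta$ nodes. Call a pair of distinct adjacent nodes a link. Given
$(b,b')$, a thick sink with $|T|\le1/\delta$ spans more than $3|T|$ links
on average, and never more than $|T|/2\delta$. It therefore spans at least
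$2|T|$ links with probability at least $2\delta$. In that case it contains
a connected set of $m$ nodes with at least $2m$ links, where
$5\le m\le1/\delta$.

Such a set has a spanning tree and $m$ further links. The expected number
of trees on $m$ nodes in $G$ is at most $Nd^{m-1}m^{m-2}/m!\le N(ed)^m$.
Given the tree, the further links exist with probability at most
$(emw/2)^m$. Since $dmw\le w^{1/4}$, the expected number of such sets is
at most $N\sum_{m\ge5}(4w^{1/4})^m=O(Nw^{5/4})$. Distinct sinks are
disjoint, so the expected number of thick sinks is at most
\begin{equation}\label{eq:thick}
 \delta N+O(Nw^{5/4}/\delta)=O(\delta N).
\end{equation}

\emph{Thin roots miss few neighbors.} Let $v$ be the root of a thin sink
$T$. Apply Lemma~\ref{lem:couple} to $P_v$, with both $Q_v$ and $Q_v'$.
This gives $\E\sum_{u\in U}\ell_{uv}\le3F_v$, so on average at most
$3/\theta$ elements of $U$ have $\ell_{uv}>\theta F_v$. Every other
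element is $v$ itself or a neighbor of $v$ in $T$. Hence
$\E|U|\le7+3/\theta$. Eq.~\ref{eq:miss} also gives
$\E|U|\le3D_v/\Lambda$. By Markov's inequality, the probability $f_v$ that
$|U|>K$, given $(b,b')$, satisfies
\begin{equation}\label{eq:fail}
 f_v\le\theta,\qquad f_v\Lambda\le\theta D_v .
\end{equation}

\subsection{Describing the replica}

For $i=1,\dots,\lceil\ln N\rceil$, let $S^i$ be a random node set of
density $\delta$, and let $\tilde S^i$ keep each element of $S^i$ with
probability $a$. These pairs of sets, denoted together by $\mathsf S$, are
independent of each other and of $(b,b')$. For any random message $Z$,
\begin{equation}\label{eq:split}
 H(b'|b)=I(b';Z|b,\mathsf S)+H(b'|Z,b,\mathsf S).
\end{equation}
We bound the first term by Eq.~\ref{eq:ref} and the chain rule, giving
each part of $Z$ a reference law that depends only on $b$, $\mathsf S$ and
the earlier parts. A symbol of reference probability $p$ then costs at
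most $\ln(1/p)$. The message has four parts.

\begin{enumerate}
\item \emph{The labels $b'$ on all the sets $S^i$.} With uniform
reference, the expected cost is $O(\delta N\ln^2N)$.

\item \emph{The status of each node, and the labels of the thick roots.}
Non-roots, thick roots and thin roots get reference probabilities $w$,
$1/N$ and $1-w-1/N$. The cost is $\Lambda$ per non-root, plus
$O(\delta N\ln N)$ on average by Eq.~\ref{eq:thick}.

\item \emph{The selected arc $v\to u$ of each non-root.} With reference
$q_{uv}/d$, the cost is $\ln(d/q_{uv})$.

\item \emph{Sampled stars for each thin root $v$.} In attempt $i$, draw a
star from the coupling of Lemma~\ref{lem:couple} for $P_v$, conditionally
on $S=S^i$ and with fresh randomness. Send its restriction to
$\tilde S^i$, and one bit that says whether $|U|\le K$. Stop at the first
success. If all attempts fail, send $b'_v$.
\end{enumerate}

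In part 4, the restricted star has the reference $R$ built from $Q_v$, and
failure has reference probability $w$. Given $(b,b')$, whether attempt $i$
is made is independent of $(S^i,\tilde S^i)$. By Eqs.~\ref{eq:shearer},
\ref{eq:inside} and~\ref{eq:fail}, each attempt has expected cost at most
\[
 \left[a(1+3/\Lambda)+\theta\right]D_v+2w .
\]
The expected number of attempts is at most $1/(1-\theta)$. All of them
fail with probability at most $1/N$, which costs at most $\ln N$ over all
nodes.

We bound the second term of Eq.~\ref{eq:split} by the logarithmic loss of
a predictor, which treats the thin roots first and then proceeds outwards
along the forest.

Let $\pi(r|Y)$ be the posterior of the local problem, so that
$\eta(t)=-\E\ln\pi(b_v|Y_v)$. For a thin root, part 1 lets us form the
list $\tilde Y$ of the $b'$ labels in the successful restricted star, and
we predict with $\pi(\cdot|\tilde Y)$. Consider one attempt. Extend the
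thinning with probability $a$ to the nodes outside $S^i$, and let $Y'$ be
the list for the whole thinned star. Given the star and $S^i$, no element
of $U$ is kept with probability $(1-a)^{|U|}\ge2^{-|U|}$, independently of
$\tilde Y$, and in that case $Y'=\tilde Y$. Since the loss is nonnegative,
we have, given $(b,b')$,
\[
 \E\left[\mathbf 1_{|U|\le K}\ln\frac1{\pi(b'_v|\tilde Y)}\right]
 \le2^K\,\E\ln\frac1{\pi(b'_v|Y')} .
\]
The right side involves only a thinned sample from $P_v$, and is defined
for every node. Its average over $(b,b')$ is $2^K\eta(t)$, because
$(b',G)$ has the planted law. Summing over attempts and nodes, the thin
roots contribute at most $2^{K+1}N\eta(t)$.

For a non-root with arc $v\to u$, the label $b'_u$ has already been
treated. We give each block $r$ a weight equal to the probability that a
node of block $r$ is adjacent to a node of block $b'_u$, divided by $d$.
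These weights sum to at most one, and the loss is $\ln(d/q'_{uv})$.
Together with parts 2 and 3, and using $\ln d\le\Lambda/4$, a non-root
costs
\[
 \ell_{uv}+\Lambda+2\ln d\le2\ell_{uv}\le2\theta F_v .
\]

Adding all contributions and using Eq.~\ref{eq:two}, we obtain
\[
 H(b'|b)\le
 \left[2\,\frac{a(1+3/\Lambda)+\theta}{1-\theta}+8\theta\right]\Delta
 +2^{K+1}N\eta(t)+O(\delta N\ln^2N).
\]
Since $a<1/2$, the bracket is at most one when $\theta$ and $w$ are small
enough in terms of $a$. This proves Eq.~\ref{eq:goal}, and hence
Eq.~\ref{eq:many}. \qed

\section{The lower bound on the equivocation}\label{app:lower}

Assign the nodes independently and uniformly to $m$ classes, and condition
on the assignment throughout. If $T$ is one class, the chain rule gives
$\cH(1)\ge mH(b_T|G,b_{T^c})$.

Given $b_{T^c}$, the numbers $k_r$ of nodes of $T$ in each block are
known, and $b_T$ is uniform among the labelings with these counts. Put
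$\nu_r=n_r/N$ and $\hat\nu_r=k_r/|T|$. Each $k_r$ is binomial with mean
$n_r/m$, so
$\E\,|T|\KL(\hat\nu\|\nu)\le\sum_r\mathrm{Var}(k_r)/\E k_r\le B$. Hence
\[
 H(b_T|b_{T^c})\ge\E\,|T|H(\hat\nu)-B\ln(N+1)
 \ge\frac NmH(\nu)-O(B\ln N).
\]

The edges from each $v\in T$ to $T^c$, and the edges inside $T$, are
independent given $b$. Their total information about $b_T$ is therefore at
most the sum of their separate informations.

Let $\mathcal I(\cdot)$ be the mutual information of the channel
$b_v\mapsto Y_v$ at $t=1$, as a function of its input law. Given
$b_{T^c}$, the edges from $v$ to $T^c$ can be simulated from $Y_v$, so
they carry at most $\mathcal I(\hat\nu)$. By concavity,
\[
 \E\,|T|\,\mathcal I(\hat\nu)\le\frac Nm\mathcal I(\nu)
 =\frac Nm\left[H(\nu)-\eta(1)\right].
\]
For the edges inside $T$, loops included, we use Eq.~\ref{eq:ref} with
constant rate $1/N$. Since $w\le1$, they carry
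$O[(Nd/m^2+Nw/m)\ln N]$. Altogether,
\[
 \cH(1)\ge N\eta(1)-O\left[(mB+Nd/m+Nw)\ln N\right],
\]
and the choice $m=\lceil\sqrt{Nd/B}\,\rceil$ gives Eq.~\ref{eq:lower}.
\qed

\end{document}
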